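# On the Optimal Tuning of Balanced Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock and Nielsen (2008) made the surrogate an input of the learning algorithm, and asked how it should be tuned to the data. We show that for their balanced convex surrogates, this choice involves no trade-off. For any finite bag of balanced losses and any non-separable distribution, some mixture of their signatures has a minimizer that is, *under each loss of the bag*, at least as good as the best linear separator for that loss. On any finite sample, one convex surrogate does this for all balanced losses at once. The property fails if any unbalanced decreasing strictly convex loss, such as the exponential loss, is added. We also settle the complexity of tuning. Accuracy $\varepsilon$ is reached with $\mathrm{poly}(1/\varepsilon)$ examples and a fixed bag of $(1/\varepsilon)^{O(1/\varepsilon)}$ surrogates, in any dimension. At inverse polynomial accuracy, the problem is PPAD-complete.

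## 1 Introduction

All classification calibrated surrogates lead to the Bayes rule when the classifier is unrestricted [1]. On linear separators they disagree, and one of them has to be chosen. Nock and Nielsen [13] isolated the *balanced convex surrogates* (BCS), whose minimizers come with matching probability estimates. They experimented with choosing a BCS out of a bag, and closed with the problem of tuning the surrogate to the data. Reid and Williamson [14] took up this *surrogate tuning* problem when discussing whether a best surrogate exists.

Each loss ranks the candidates in its own way, so one expects to pay under one loss for what is gained under another. We prove that no payment is needed. For example, on any non-separable data there is a BCS whose minimizer simultaneously has a log loss no larger than logistic regression, a squared loss no larger than least squares, and a Matsushita loss no larger than the linear separator trained for that loss. We say that it *dominates* these losses. Our results are the following.

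- Every finite bag of balanced losses is dominated by one of its mixtures (Theorem 1). On a sample, one surrogate dominates all balanced losses (Theorem 4).
- No unbalanced decreasing loss can be added to this family (Theorem 2).
- Tuning admits an approximation scheme whose sample size does not depend on the dimension (Theorem 3).
- Tuning to inverse polynomial accuracy is as hard as finding a Nash equilibrium, and no harder (Theorem 5).

The closest work is on *omnipredictors*, which compete with a class of models under many losses [7]. Gopalan *et al* [6] showed that calibration and zero edges suffice for losses of our type. Their predictors take polynomial time to learn, but are built by repeated recalibration and are not linear separators. Hu, Tian and Yang [9] obtained a combination of about $\varepsilon^{-2}$ single-index models, treated dimension one separately, and put forward proper omniprediction as a goal. To our knowledge, it was not known whether one linear separator suffices in general dimension. For balanced losses we show that it does, and that insisting on one makes the problem PPAD-hard. The Isotron [11] and the BregmanTron [12] also learn a link together with a separator, without such a guarantee for their output.

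Section 2 fixes notation and section 3 gives a criterion for domination. Section 4 treats finite bags, section 5 treats all BCS, and section 6 proves PPAD-completeness.

## 2 Preliminary definitions

An example is a pair $(\boldsymbol x,y)$, where $\boldsymbol x\in\mathbb R^T$ lists the values of $T$ features, $\|\boldsymbol x\|_2\le1$, and $y\in\{0,1\}$. We write $y^*\doteq2y-1$. Expectations are over a distribution of examples, and a sample is identified with its uniform distribution. A linear separator is a score $\boldsymbol\alpha\cdot\boldsymbol x$. A *predictor* is a function $p(\boldsymbol x)\in[0,1]$. It is *single-index* if $p(\boldsymbol x)=u(\boldsymbol\theta\cdot\boldsymbol x)$ for a nondecreasing $u:\mathbb R\to[0,1]$.

As in [13], a *signature* $\phi$ is *permissible* if it is continuous on $[0,1]$, differentiable on $(0,1)$, strictly concave and symmetric about $1/2$. We normalize $\phi(0)=\phi(1)=0$, and set
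$$b_\phi\doteq\phi(1/2),\qquad k_\phi\doteq-\phi'.$$
We extend $k_\phi$ to $0$ and $1$ by its limits, which may be infinite. It is continuous, strictly increasing and *odd*, by which we mean $k_\phi(1-p)=-k_\phi(p)$. Conversely, any integrable function with these properties defines a permissible signature. Let $\Lambda_\phi\le\infty$ be the Lipschitz constant of $k_\phi$.

The *balanced convex loss* (BCL) of a score $z$, and its matching probability, are
$$L_\phi(y,z)\doteq\max_{q\in[0,1]}\{qz+\phi(q)\}-yz,\qquad \sigma_\phi(z)\doteq\arg\max_{q\in[0,1]}\{qz+\phi(q)\}.\tag{1}$$
In the notation of [13], $L_\phi(y,z)=b_\phi F_\phi(y^*z)$. The function $\sigma_\phi$ inverts $k_\phi$ on its range, and equals $0$ or $1$ outside. The loss is convex in $z$, and
$$\partial_zL_\phi(y,z)=\sigma_\phi(z)-y,\qquad L_\phi(y,0)=b_\phi,\qquad L_\phi(y,z)\ge\max\{0,-y^*z\}.\tag{2}$$
The same loss, written for a probability, is
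$$\ell_\phi(y,p)\doteq\phi(p)+(p-y)k_\phi(p),\tag{3}$$
with $0\cdot\infty=0$. It equals $L_\phi(y,k_\phi(p))$ whenever $k_\phi(p)$ is finite. It is linear in $\phi$, and continuous in $p$ with values in $[0,\infty]$. Shannon's entropy, $p(1-p)$ and $\sqrt{p(1-p)}$ give the logistic, squared and Matsushita losses.

If a fraction $\pi$ of some examples is positive and all receive prediction $p$, their average loss is
$$\phi(\pi)+D_\phi(\pi\|p),\qquad D_\phi(\pi\|p)\doteq\int_\pi^p\big(k_\phi(p)-k_\phi(q)\big)\,dq\ \ge0.\tag{4}$$

**Definition 1** *A predictor $p$ dominates $\phi$ if*
$$\mathbf E\,\ell_\phi(y,p(\boldsymbol x))\le\mathbf E\,L_\phi(y,\boldsymbol\alpha\cdot\boldsymbol x)\quad\text{for all }\boldsymbol\alpha\in\mathbb R^T.$$
*It $\varepsilon$-dominates $\phi$ if this holds with $\varepsilon(\|\boldsymbol\alpha\|_2+\Lambda_\phi)$ added to the right-hand side.*

Both notions are invariant under rescaling of $\phi$. Since $\ell_\phi/b_\phi$ upperbounds the 0/1 loss of thresholding at $1/2$, a predictor inherits the error bound of every surrogate that it dominates.

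## 3 Edges and overconfidence

We attach two quantities to a predictor, its *edge vector* and its *overconfidence*:
$$\boldsymbol e(p)\doteq\mathbf E[(p-y)\boldsymbol x],\qquad c_\phi(p)\doteq\mathbf E[(p-y)k_\phi(p)].$$
By (3), $c_\phi(p)$ is the loss that $p$ suffers minus the loss $\mathbf E\,\phi(p)$ that it forecasts for itself. Also let
$$G_\phi(p,z)\doteq\max_q\{qz+\phi(q)\}-pz-\phi(p).$$
This gap is nonnegative, and vanishes iff $p=\sigma_\phi(z)$.

**Lemma 1** *If $(p-y)k_\phi(p)$ is integrable, then for all $\boldsymbol\alpha$,*
$$\mathbf E\,L_\phi(y,\boldsymbol\alpha\cdot\boldsymbol x)-\mathbf E\,\ell_\phi(y,p)=\mathbf E\,G_\phi(p,\boldsymbol\alpha\cdot\boldsymbol x)+\boldsymbol\alpha\cdot\boldsymbol e(p)-c_\phi(p).$$

**Proof:** Subtract (3) from (1) and take expectations. $\square$

So a predictor with zero edges and $c_\phi(p)\le0$ dominates $\phi$. The decomposition comes from [6], and its one-sided use from [9]. Minimizing a BCS makes the edges vanish. Our task is to choose the BCS so that the second condition also holds.

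## 4 Mixtures: one surrogate for a whole bag

Fix a bag of permissible signatures $\phi_1,\dots,\phi_n$. For $\boldsymbol g$ in the probability simplex $\Delta$, the mixture $\phi_{\boldsymbol g}\doteq\sum_jg_j\phi_j$ is permissible. We abbreviate the index $\phi_{\boldsymbol g}$ to $\boldsymbol g$. It matters that we mix the signatures: $L_{\boldsymbol g}$ is in general not $\sum_jg_jL_{\phi_j}$. For $\lambda>0$, let
$$\boldsymbol\alpha_{\boldsymbol g}\doteq\arg\min_{\boldsymbol\alpha}\Big\{\mathbf E\,L_{\boldsymbol g}(y,\boldsymbol\alpha\cdot\boldsymbol x)+\frac\lambda2\|\boldsymbol\alpha\|_2^2\Big\},\qquad p_{\boldsymbol g}(\boldsymbol x)\doteq\sigma_{\boldsymbol g}(\boldsymbol\alpha_{\boldsymbol g}\cdot\boldsymbol x).\tag{5}$$
Finally, let $\Delta_\tau\doteq(1-\tau)\Delta+(\tau/n)\mathbf 1$.

**Lemma 2** *For every $\boldsymbol g\in\Delta$,*
$$\|\boldsymbol e(p_{\boldsymbol g})\|_2\le\sqrt{2\lambda b_{\boldsymbol g}},\qquad c_{\boldsymbol g}(p_{\boldsymbol g})\le0.\tag{6}$$
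*For every $\tau\in(0,1)$, there is $\boldsymbol g\in\Delta_\tau$ such that $c_{\boldsymbol h}(p_{\boldsymbol g})\le0$ for all $\boldsymbol h\in\Delta_\tau$. If all $k_{\phi_j}$ are bounded, this also holds for $\tau=0$.*

**Proof:** Stationarity in (5) reads $\boldsymbol e(p_{\boldsymbol g})=-\lambda\boldsymbol\alpha_{\boldsymbol g}$. Comparison with $\boldsymbol\alpha=\mathbf 0$ gives $\lambda\|\boldsymbol\alpha_{\boldsymbol g}\|_2^2/2\le b_{\boldsymbol g}$, hence the first bound.

If $p=\sigma_{\boldsymbol g}(z)$, then $(p-y)k_{\boldsymbol g}(p)\le(p-y)z$. This is an equality when $0<p<1$. When $p=1$ we have $z\ge k_{\boldsymbol g}(1)$ and $p-y\ge0$, and the case $p=0$ is symmetric. Therefore
$$c_{\boldsymbol g}(p_{\boldsymbol g})\le\boldsymbol\alpha_{\boldsymbol g}\cdot\boldsymbol e(p_{\boldsymbol g})=-\lambda\|\boldsymbol\alpha_{\boldsymbol g}\|_2^2\le0.$$

Let $\boldsymbol\zeta(\boldsymbol g)\doteq(c_{\phi_j}(p_{\boldsymbol g}))_{j\le n}$, so that $c_{\boldsymbol h}(p_{\boldsymbol g})=\boldsymbol h\cdot\boldsymbol\zeta(\boldsymbol g)$. We check that $\boldsymbol\zeta$ is finite and continuous on $\Delta_\tau$. The objective in (5) is $\lambda$-strongly convex, and changes by at most $\|\phi_{\boldsymbol g}-\phi_{\boldsymbol g'}\|_\infty$ when $\boldsymbol g$ becomes $\boldsymbol g'$. So $\boldsymbol\alpha_{\boldsymbol g}$ is continuous. The unique maximizer $\sigma_{\boldsymbol g}(z)$ is continuous in $(\boldsymbol g,z)$. All the $k_{\phi_j}(p)$ have the same sign, so for $\tau>0$,
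$$|k_{\phi_j}(\sigma_{\boldsymbol g}(z))|\le(n/\tau)\,|k_{\boldsymbol g}(\sigma_{\boldsymbol g}(z))|\le(n/\tau)|z|.$$
Dominated convergence now gives continuity. It applies directly when the $k_{\phi_j}$ are bounded.

Let $\Pi$ be the Euclidean projection on $\Delta_\tau$. By Brouwer's theorem, the map
$$\Phi(\boldsymbol g)\doteq\Pi(\boldsymbol g+\boldsymbol\zeta(\boldsymbol g))\tag{7}$$
has a fixed point $\boldsymbol g$. There, $(\boldsymbol h-\boldsymbol g)\cdot\boldsymbol\zeta(\boldsymbol g)\le0$ for all $\boldsymbol h\in\Delta_\tau$. With (6), we get $\boldsymbol h\cdot\boldsymbol\zeta(\boldsymbol g)\le\boldsymbol g\cdot\boldsymbol\zeta(\boldsymbol g)\le0$. $\square$

The last step is the classical argument for the existence of market equilibria [4]. Here the losses are the goods, the mixture weights are their prices, and overconfidence is excess demand. Minimizing the surrogate supplies Walras' law, $\boldsymbol g\cdot\boldsymbol\zeta(\boldsymbol g)\le0$.

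Call a distribution *non-separable* if $y^*\boldsymbol\alpha\cdot\boldsymbol x\ge0$ a.s. implies $\boldsymbol\alpha\cdot\boldsymbol x=0$ a.s. This is the usual condition for logistic regression to have a solution.

**Theorem 1** *For any finite bag and any non-separable distribution, there is $\boldsymbol g\in\Delta$ with the following property. The surrogate $\mathbf E\,L_{\boldsymbol g}(y,\boldsymbol\alpha\cdot\boldsymbol x)$ attains its minimum, and for any minimizer $\boldsymbol\alpha^\star$, the predictor $p=\sigma_{\boldsymbol g}(\boldsymbol\alpha^\star\cdot\boldsymbol x)$ satisfies*
$$\mathbf E\,\ell_\phi(y,p)+\mathbf E\,G_\phi(p,\boldsymbol\alpha\cdot\boldsymbol x)\le\mathbf E\,L_\phi(y,\boldsymbol\alpha\cdot\boldsymbol x)\tag{8}$$
*for all $\boldsymbol\alpha$ and all $\phi$ in the convex hull of the bag.*

**Proof:** Apply Lemma 2 with $\lambda=\tau$, and call the results $\boldsymbol g_\tau,\boldsymbol\alpha_\tau,p_\tau$. The vector $\boldsymbol\alpha_\tau=-\boldsymbol e(p_\tau)/\tau$ lies in the span $V$ of the support of $\boldsymbol x$. The function $\boldsymbol\alpha\mapsto\mathbf E\max\{0,-y^*\boldsymbol\alpha\cdot\boldsymbol x\}$ is continuous, positively homogeneous, and positive on $V\setminus\{\mathbf 0\}$. By (2), it is at most $\max_jb_{\phi_j}$ at $\boldsymbol\alpha_\tau$. So the $\boldsymbol\alpha_\tau$ are bounded.

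Along a sequence $\tau\to0$, we may assume $\boldsymbol g_\tau\to\boldsymbol g$ and $\boldsymbol\alpha_\tau\to\boldsymbol\alpha^\star$. Then $p_\tau\to p\doteq\sigma_{\boldsymbol g}(\boldsymbol\alpha^\star\cdot\boldsymbol x)$ pointwise. By (6), $\boldsymbol e(p)=\mathbf 0$, so $\boldsymbol\alpha^\star$ is a minimizer.

Let $\phi=\phi_{\boldsymbol h}$ and $\boldsymbol h_\tau\doteq(1-\tau)\boldsymbol h+(\tau/n)\mathbf 1$. We have $\ell_{\boldsymbol h_\tau}\ge(1-\tau)\ell_{\boldsymbol h}$, so Lemmas 1 and 2 give
$$(1-\tau)\mathbf E\,\ell_{\boldsymbol h}(y,p_\tau)+\mathbf E\,G_{\boldsymbol h_\tau}(p_\tau,\boldsymbol\alpha\cdot\boldsymbol x)\le\mathbf E\,L_{\boldsymbol h_\tau}(y,\boldsymbol\alpha\cdot\boldsymbol x)+\|\boldsymbol\alpha\|_2\|\boldsymbol e(p_\tau)\|_2.$$
Since $\phi_{\boldsymbol h_\tau}\to\phi_{\boldsymbol h}$ uniformly, Fatou's lemma yields (8).

Finally, two minimizers with scores $z,z'$ both have zero edges, so $\mathbf E[(\sigma_{\boldsymbol g}(z)-\sigma_{\boldsymbol g}(z'))(z-z')]=0$. By monotonicity, they define the same predictor a.s. $\square$

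The gap term in (8) shows that the tuned surrogate is *strictly* better under $\phi$ than the minimizer for $\phi$, unless the two make the same predictions.

We now show that balance is necessary. Let $\psi:\mathbb R\to\mathbb R_+$ be strictly convex and differentiable, with $\psi'<0$. Define
$$\omega(z)\doteq-\psi'(z)-\psi'(-z),\qquad\sigma(z)\doteq-\psi'(-z)/\omega(z).$$
Then $\sigma$ is an increasing bijection from $\mathbb R$ to $(0,1)$, and
$$\partial_z\,\psi(y^*z)=\omega(z)(\sigma(z)-y).\tag{9}$$
So $k\doteq\sigma^{-1}$ maps a probability to the score that is optimal for $\psi$. We say that $p$ dominates $\psi$ if $\mathbf E\,\psi(y^*k(p))\le\mathbf E\,\psi(y^*\boldsymbol\alpha\cdot\boldsymbol x)$ for all $\boldsymbol\alpha$, taking limits when $p\in\{0,1\}$.

**Theorem 2** *Either $\psi$ is a BCL up to a positive factor and an additive constant, or there are a permissible $\phi$ and a sample with two features on which no single-index predictor dominates both $\psi$ and $\phi$.*

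**Proof:** For $z\ge0$ we have $1-\sigma(z)\le\psi'(z)/\psi'(0)$, which is integrable. Hence $k$ is integrable, and $k=k_\phi$ for a permissible $\phi$. If $\omega$ is constant, then (2) and (9) give the first alternative. Otherwise, pick $z_1,z_2$ with $\omega(z_1)\ne\omega(z_2)$. Domination does not depend on the scale of the features, so we ignore their norm.

Let $v_1\doteq\sigma(z_2)$ and $v_2\doteq1-\sigma(z_1)$. The sample contains two *probes*: $(z_1,v_1)$ with label $1$, and $(z_2,v_2)$ with label $0$. Let $f_\phi(a)$ and $f_\psi(a)$ be their total losses under the separator $(1,a)$. Both functions are strictly convex and coercive. By (2) and (9),
$$f_\phi'(0)=0,\qquad f_\psi'(0)=v_1v_2(\omega(z_2)-\omega(z_1))\ne0.$$
Their unique minimizers are therefore $0$ and some $a_\psi\ne0$.

The sample also contains a *ruler*. Fix $N\ge3$ and a multiple $K$ of $N$. For $0<i<N$, take $K$ copies of $(k(i/N),0)$, of which a fraction $i/N$ is positive. Every separator $(1,a)$ has the least possible loss on the ruler, under both losses.

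Suppose that $u(\boldsymbol\theta\cdot\boldsymbol x)$ dominates both, and let $p_i$ be its prediction at the $i$th ruler point. Comparison with $(1,0)$ and (4) give $KD_\phi(i/N\|p_i)\le f_\phi(0)$. Choose $K=K(N)$ so large that this forces $|p_i-i/N|<1/(2N)$. The $p_i$ then increase strictly, so $\theta_1>0$, and we may normalize $\boldsymbol\theta=(1,a_N)$. Monotonicity gives $\|u-\sigma\|_\infty\le2/N$. As nothing can be gained on the ruler, the total losses of this predictor on the probes are at most $f_\phi(0)$ under $\phi$, and at most $f_\psi(a_\psi)$ under $\psi$.

Assume that such a predictor exists for every $N$, and let $a\in[-\infty,\infty]$ be a limit point of $a_N$. If $a$ is infinite, the prediction on one probe tends to the wrong label and its loss diverges, which is impossible. So $a$ is finite, and by continuity $f_\phi(a)\le f_\phi(0)$ and $f_\psi(a)\le f_\psi(a_\psi)$. This gives $0=a=a_\psi$, a contradiction. $\square$

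For the exponential loss, the signature $\phi$ in this proof is a multiple of Shannon's entropy. Thus the logistic loss can always be reconciled with the other balanced losses, but not with the loss of AdaBoost.

## 5 TLS: tuning over all BCS

Let $\mathcal K$ be the set of odd, nondecreasing, 1-Lipschitz functions on $[0,1]$, and define
$$C(p)\doteq\sup_{k\in\mathcal K}\mathbf E[(p-y)k(p)].$$
This is a one-sided form of calibration against Lipschitz tests [10]. Since $c_\phi(p)\le\Lambda_\phi C(p)$ when $\Lambda_\phi<\infty$, Lemma 1 gives
$$\|\boldsymbol e(p)\|_2\le\varepsilon\ \text{ and }\ C(p)\le\varepsilon\quad\Longrightarrow\quad p\ \ \varepsilon\text{-dominates every permissible }\phi.\tag{10}$$

Fix $n\ge2$. For $j\le n$, let $r_j$ be the odd function given on $[1/2,1]$ by
$$r_j(p)\doteq\min\{1,\max\{0,\ n(2p-1)-j+1\}\}.$$
Our bag consists of the signatures $\phi_j$ with $k_{\phi_j}(p)\doteq r_j(p)+(2p-1)/n$, and we take $\lambda\doteq1/(2n^2)$. Let
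$$C_n(p)\doteq\frac1{2n}\sum_{j=1}^n\max\{0,\mathbf E[(p-y)r_j(p)]\}.$$
This is the supremum defining $C(p)$, restricted to functions that are linear between consecutive multiples of $1/(2n)$. Linear interpolation therefore gives
$$C_n(p)\le C(p)\le C_n(p)+1/(2n).\tag{11}$$
Each of $\boldsymbol e$, $C$ and $C_n$ changes by at most $2\|p-p'\|_\infty$ when $p$ becomes $p'$. Here the supremum norm is over the unit ball.

**Lemma 3** *For this bag and any distribution:*

*(i) $\|\boldsymbol e(p_{\boldsymbol g})\|_2\le1/n$ for every $\boldsymbol g\in\Delta$;*

*(ii) $C_n(p_{\boldsymbol g})\le1/(2n)$ for some $\boldsymbol g\in\Delta$;*

*(iii) $\|p_{\boldsymbol g}-p_{\boldsymbol g'}\|_\infty\le n^4\|\boldsymbol g-\boldsymbol g'\|_1$ for all $\boldsymbol g,\boldsymbol g'\in\Delta$.*

**Proof:** (i) follows from (6), as $b_{\boldsymbol g}\le1$. For (ii), Lemma 2 with $\tau=0$ gives $\boldsymbol g$ with $c_{\phi_j}(p_{\boldsymbol g})\le0$ for all $j$. Hence $\mathbf E[(p_{\boldsymbol g}-y)r_j(p_{\boldsymbol g})]\le1/n$ for all $j$.

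For (iii), let $d\doteq\|\boldsymbol g-\boldsymbol g'\|_1$. The slopes of $k_{\boldsymbol g}$ are at least $2/n$, so $\sigma_{\boldsymbol g}$ is $(n/2)$-Lipschitz. Also $\|k_{\boldsymbol g}-k_{\boldsymbol g'}\|_\infty\le d$, so $\|\sigma_{\boldsymbol g}-\sigma_{\boldsymbol g'}\|_\infty\le nd/2$. The gradients of the two objectives (5) thus differ by at most $nd/2$, and strong convexity gives $\|\boldsymbol\alpha_{\boldsymbol g}-\boldsymbol\alpha_{\boldsymbol g'}\|_2\le n^3d$. In total, $\|p_{\boldsymbol g}-p_{\boldsymbol g'}\|_\infty\le nd/2+n^4d/2$. $\square$

Let $\mathcal B_n$ be the set of $\boldsymbol g\in\Delta$ whose coordinates are multiples of $n^{-6}$. It has at most $(n^6+1)^n$ elements. Algorithm 1 (Tuned Linear Separator) fits each of these surrogates and keeps the least overconfident one. Hats denote quantities computed on the sample.

---

**Algorithm 1:** TLS$(\mathcal S,n)$

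**Input:** sample $\mathcal S$, integer $n\ge2$;

**for** $\boldsymbol g\in\mathcal B_n$ **do**

  **[SM]** (surrogate minimization) solve (5) on $\mathcal S$, obtaining $\hat{\boldsymbol\alpha}_{\boldsymbol g}$ and $\hat p_{\boldsymbol g}$;

  **[OC]** (overconfidence) compute $\hat C_n(\hat p_{\boldsymbol g})$;

**Output:** the predictor $\hat p_{\boldsymbol g}$ with the smallest value in [OC].

---

**Theorem 3** *There is an absolute constant $\kappa$ such that the following holds for every $T$ and every distribution. If $\mathcal S$ consists of $m\ge\kappa n^8(n\log n+\log(1/\delta))$ independent examples, then with probability at least $1-\delta$, the output of TLS $(12/n)$-dominates every permissible $\phi$ on the distribution.*

**Proof:** A mean of $m$ independent copies of a vector of norm at most $1$ is within $(1+\sqrt{2\log(1/\delta')})/\sqrt m$ of its expectation, with probability at least $1-\delta'$ (McDiarmid's inequality). Combine this with Hoeffding's inequality and a union bound. With probability at least $1-\delta$, all $\boldsymbol g\in\mathcal B_n$ satisfy
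$$\|\hat{\boldsymbol e}(p_{\boldsymbol g})-\boldsymbol e(p_{\boldsymbol g})\|_2\le n^{-4},\qquad|\hat C_n(p_{\boldsymbol g})-C_n(p_{\boldsymbol g})|\le1/n.$$
The first difference is the gradient of the empirical objective at $\boldsymbol\alpha_{\boldsymbol g}$. Hence $\|\hat{\boldsymbol\alpha}_{\boldsymbol g}-\boldsymbol\alpha_{\boldsymbol g}\|_2\le2/n^2$ and $\|\hat p_{\boldsymbol g}-p_{\boldsymbol g}\|_\infty\le1/n$. It follows that $|\hat C_n(\hat p_{\boldsymbol g})-C_n(p_{\boldsymbol g})|\le3/n$.

Every point of $\Delta$ is within $\ell_1$ distance $n^{-5}$ of $\mathcal B_n$. By Lemma 3(ii) and (iii), some $\boldsymbol g\in\mathcal B_n$ has $C_n(p_{\boldsymbol g})\le3/n$. The selected $\boldsymbol g$ therefore has $C_n(p_{\boldsymbol g})\le9/n$, and (11) gives $C(\hat p_{\boldsymbol g})\le12/n$. By Lemma 3(i), $\|\boldsymbol e(\hat p_{\boldsymbol g})\|_2\le3/n$. We conclude with (10). $\square$

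Losses with $\Lambda_\phi=\infty$ are covered after clipping. Suppose $p$ meets the two conditions in (10), and let $\bar p$ be $p$ clipped to $[\eta,1-\eta]$. Since $(\bar p-p)k_\phi(\bar p)\le0$, Lemma 1 bounds the excess loss of $\bar p$ over $\boldsymbol\alpha$ by $(\varepsilon+\eta)\|\boldsymbol\alpha\|_2+\varepsilon\Lambda$, where $\Lambda$ is the Lipschitz constant of $k_\phi$ on $[\eta,1-\eta]$. For the logistic loss, $\eta=\sqrt\varepsilon$ makes this $O(\sqrt\varepsilon\,(1+\|\boldsymbol\alpha\|_2))$.

On a sample, the approximation can be removed entirely, provided that the tuned loss may have linear pieces.

**Theorem 4** *For every finite sample, there is a convex, differentiable, piecewise quadratic $\psi:\mathbb R\to\mathbb R_+$ with $\psi(-z)-\psi(z)=z$ and the following property. The surrogate $\mathbf E\,\psi(y^*\boldsymbol\alpha\cdot\boldsymbol x)$ attains its minimum, and for any minimizer $\boldsymbol\alpha^\star$, the matching predictor $p=-\psi'(-\boldsymbol\alpha^\star\cdot\boldsymbol x)$ satisfies (8) for all $\boldsymbol\alpha$ and all permissible $\phi$.*

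**Proof:** Lemma 3 and (11) give predictors $p_n=\sigma_n(\boldsymbol\alpha_n\cdot\boldsymbol x)$ with $\|\boldsymbol e(p_n)\|_2\le1/n$ and $C(p_n)\le1/n$. Pass to a subsequence along which each $p_n(\boldsymbol x_i)$ converges to some $p(\boldsymbol x_i)$, and along which the ordering of the numbers $0,\pm\boldsymbol\alpha_n\cdot\boldsymbol x_i$, ties included, is constant. Then $\boldsymbol e(p)=\mathbf 0$ and $C(p)=0$.

Let $\boldsymbol\alpha^\star$ be any $\boldsymbol\alpha_n$ of the subsequence. The points
$$(0,\tfrac12),\qquad(\boldsymbol\alpha^\star\cdot\boldsymbol x_i,\ p(\boldsymbol x_i)),\qquad(-\boldsymbol\alpha^\star\cdot\boldsymbol x_i,\ 1-p(\boldsymbol x_i))$$
lie on the graph of a nondecreasing function. Interpolate them by a continuous, nondecreasing, piecewise linear $u$ that reaches $0$ and $1$ and satisfies $u(z)+u(-z)=1$. Put $\psi(z)\doteq\int_z^\infty u(-s)\,ds$. Then $\psi(-z)-\psi(z)=z$ and $\partial_z\psi(y^*z)=u(z)-y$. Since $\boldsymbol e(p)=\mathbf 0$, $\boldsymbol\alpha^\star$ is a minimizer. All minimizers give the same predictions, as in Theorem 1.

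Choose $k\in\mathcal K$ with $k(1)>0$ that vanishes at all sample predictions lying in $(0,1)$. Then $C(p)=0$ shows that $y_i=p(\boldsymbol x_i)$ whenever $p(\boldsymbol x_i)\in\{0,1\}$. These examples contribute nothing to $c_\phi(p)$. At the finitely many other predictions, $k_\phi$ coincides with a positive multiple of a member of $\mathcal K$. So $c_\phi(p)\le0$, and Lemma 1 gives (8). $\square$

As $\psi'(0)=-1/2$, the tuned loss is classification calibrated [1]. Theorems 2 and 4 together characterize the BCL. Among decreasing, strictly convex, differentiable losses, they are, up to a positive factor and an additive constant, exactly those that one single-index predictor can always dominate jointly with all the BCL.

## 6 Tuning, exchange economies and bimatrix games

TLS runs in time $(1/\varepsilon)^{O(1/\varepsilon)}\mathrm{poly}(m,T)$. We now show that the dependence on $1/\varepsilon$ cannot be made polynomial, unless all of PPAD can be solved in polynomial time.

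In the problem TUNE, the input is a sample with rational features and an integer $1/\varepsilon$ written in unary. The output is a single-index predictor that $\varepsilon$-dominates every permissible $\phi$ on the sample. It is described by $\boldsymbol\theta$ and by its predictions on the sample. We do not require it to minimize any surrogate.

**Theorem 5** *TUNE is PPAD-complete: it reduces in polynomial time to a problem in PPAD, and every problem in PPAD reduces to it. Hardness persists when only $T$ explicitly given piecewise quadratic signatures must be $\varepsilon$-dominated.*

The hard sample again consists of a ruler and probes. The ruler forces each probe to behave like a trader with Leontief preferences. The passage from such traders to a game follows Codenotti *et al* [3]. PPAD-hardness was previously found for a different calibration problem, online forecasting with many outcomes [8].

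**Proof of membership:** Use the bag of section 5 with $n=2/\varepsilon$, and the map $\Phi$ of (7) on $\Delta$. For rational $\boldsymbol g$, both (5) and the projection are convex quadratic programs, so $\Phi(\boldsymbol g)$ is computable in polynomial time. By Lemma 3(iii), $\Phi$ has a Lipschitz constant polynomial in $n$. For such maps, finding $\boldsymbol g$ with $\|\Phi(\boldsymbol g)-\boldsymbol g\|_2\le\iota$ is in PPAD [5].

At such a point, the projection inequality gives, for all $\boldsymbol h\in\Delta$,
$$(\boldsymbol h-\boldsymbol g)\cdot\boldsymbol\zeta(\boldsymbol g)\le\iota\,(\|\boldsymbol\zeta(\boldsymbol g)\|_2+\sqrt2)\le4n\iota.$$
Take $\iota=1/(4n^2)$. By (6), $c_{\phi_j}(p_{\boldsymbol g})\le1/n$ for all $j$, so $C_n(p_{\boldsymbol g})\le1/n$. By (10), (11) and Lemma 3(i), $p_{\boldsymbol g}$ solves TUNE. $\square$

**Proof of hardness:** Chen, Deng and Teng [2] proved the following problem PPAD-hard: given a $d\times d$ bimatrix game with payoffs in $[0,1]$, find mixed strategies from which neither player gains more than $1/d$ by deviating. Map the payoffs affinely to $[1/2,1]$, obtaining matrices $P,Q$. With $n\doteq2d$, we need both regrets in the new game to be at most $1/n$. Put
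$$M\doteq\begin{pmatrix}0&P\\Q^\top&0\end{pmatrix},\qquad A\doteq M+\mathbf 1\mathbf 1^\top\in[1,2]^{n\times n},\qquad N\doteq1320n^3,\qquad K\doteq36nN^5.$$
Let $\boldsymbol a_j$ be the columns of $A$, and $\boldsymbol\delta_j$ the standard basis vectors of $\mathbb R^n$.

*The sample.* Let $\boldsymbol\gamma:[0,2n]\to\mathbb R^n$ be the piecewise linear path that starts at $\mathbf 0$ and, for each $j\le n$, has velocity $\boldsymbol\delta_j$ on $[j-1,j]$ and velocity $\boldsymbol a_j$ on $[n+j-1,n+j]$. Let $\pi(t)\doteq1/2+t/N$.

- For each multiple $t$ of $1/N$ in $[0,2n]$, the ruler has $K$ copies of $\boldsymbol\gamma(t)$, of which $K\pi(t)$ are positive. This number is an integer.
- For each $j\le n$, there is one probe $\boldsymbol x_j\doteq\boldsymbol\gamma(n+j-1)+\boldsymbol\delta_j$, with label $0$.

The size $m=K(2nN+1)+n$ is polynomial in $n$.

*The signatures.* For $i\le n$, let $\boldsymbol\alpha_i\doteq\boldsymbol\delta_i+\mathbf 1/N$. The function $t\mapsto\boldsymbol\alpha_i\cdot\boldsymbol\gamma(t)$ vanishes at $0$ and has slopes in $[1/N,3]$. Define $k_i$ by
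$$k_i(\pi(t))\doteq\boldsymbol\alpha_i\cdot\boldsymbol\gamma(t),\qquad t\in[0,2n].$$
Extend it with slope $1$ up to $p=1$, and then to an odd function. Its slopes lie in $[1,3N]$, so it defines a permissible, piecewise quadratic signature $\phi_i$. Under $\phi_i$, the separator $\boldsymbol\alpha_i$ predicts exactly $\pi(t)$ along the ruler.

To obtain an instance of TUNE, divide all features by $3n^2$. This puts them in the unit ball, and the rescaled $\boldsymbol\alpha_i$ have norm at most $6n^2$. Set $1/\varepsilon\doteq mN(6n^2+3N)$. We continue to write in unscaled coordinates.

Let $u(\boldsymbol\theta\cdot\boldsymbol x)$ $\varepsilon$-dominate every $\phi_i$. Call its predictions $p(t)$ on the ruler and $q_j$ on the probes. Comparing with $\boldsymbol\alpha_i$ and using (4), we get for every $i$
$$K\sum_tD_{\phi_i}(\pi(t)\|p(t))+\sum_j\Big(\ell_{\phi_i}(0,q_j)-L_{\phi_i}(0,\boldsymbol\alpha_i\cdot\boldsymbol x_j)\Big)\le\frac1N.\tag{12}$$

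*Step 1: the ruler fixes the predictions.* Coordinatewise, $\mathbf 0\le\boldsymbol x_j\le\boldsymbol\gamma(2n)$. So $\boldsymbol\alpha_i\cdot\boldsymbol x_j=k_i(q)$ for some $q\in[1/2,\pi(2n)]$, and
$$L_{\phi_i}(0,\boldsymbol\alpha_i\cdot\boldsymbol x_j)=\ell_{\phi_i}(0,q)=\int_0^qs\,k_i'(s)\,ds\le3N/2.$$
Also $D_{\phi_i}(\pi\|p)\ge(\pi-p)^2/2$. Thus (12) gives $K(\pi(t)-p(t))^2/2\le2nN$, that is,
$$|p(t)-\pi(t)|\le1/(3N^2).\tag{13}$$
Consecutive values of $\pi$ on the ruler differ by $1/N^2$. So $p(t)$ increases strictly along the ruler, and hence so does $\boldsymbol\theta\cdot\boldsymbol\gamma(t)$. The first $n$ segments of the path then show that every $\theta_j$ is positive. Normalize $\sum_j\theta_j=1$, and define
$$\beta_j\doteq\frac{\theta_j}{\boldsymbol\theta\cdot\boldsymbol a_j}\in[\theta_j/2,\ \theta_j],\qquad t_j\doteq n+j-1+\beta_j.$$
Then $\boldsymbol\theta\cdot\boldsymbol x_j=\boldsymbol\theta\cdot\boldsymbol\gamma(t_j)$. Therefore $q_j$ lies between the predictions at the two ruler points surrounding $t_j$, and (13) gives $|q_j-\pi(t_j)|\le2/N^2$. Since $k_i$ is $3N$-Lipschitz and $\boldsymbol\gamma(t_j)-\boldsymbol x_j=\beta_j\boldsymbol a_j-\boldsymbol\delta_j$,
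$$\big|k_i(q_j)-\boldsymbol\alpha_i\cdot\boldsymbol x_j-\boldsymbol\alpha_i\cdot(\beta_j\boldsymbol a_j-\boldsymbol\delta_j)\big|\le6/N.\tag{14}$$
In economic terms, probe $j$ sells one unit of good $j$ at prices $\boldsymbol\theta$ and buys the bundle $\beta_j\boldsymbol a_j$.

*Step 2: domination clears the market.* By (2), the $j$th probe term of (12) is the integral of $\sigma_{\phi_i}$ from $\boldsymbol\alpha_i\cdot\boldsymbol x_j$ to $k_i(q_j)$. By (14), this interval has length at most $4$. On it, $|\sigma_{\phi_i}-1/2|\le3n/N$, because this holds at both endpoints. The term is therefore at least
$$\tfrac12\,\boldsymbol\alpha_i\cdot(\beta_j\boldsymbol a_j-\boldsymbol\delta_j)-\frac{3+12n}N.$$
Sum over $j$ and drop the nonnegative ruler terms of (12). This gives
$$\boldsymbol\alpha_i\cdot(A\boldsymbol\beta-\mathbf 1)\le(2+6n+24n^2)/N.$$
The left-hand side is at least $(A\boldsymbol\beta)_i-1-n/N$. So for every $i$,
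$$(A\boldsymbol\beta)_i\le1+\rho,\qquad\rho\doteq\frac{33n^2}N=\frac1{40n}.\tag{15}$$

*Step 3: decoding.* The definition of $\boldsymbol\beta$ gives $\boldsymbol\theta\cdot A\boldsymbol\beta=\sum_j\theta_j=1$. Hence
$$\sum_i\theta_i\big(1+\rho-(A\boldsymbol\beta)_i\big)=\rho.$$
By (15) all terms are nonnegative, so replacing $\theta_i$ by $\beta_i$ cannot increase the sum. Let $\boldsymbol z\doteq\boldsymbol\beta/\|\boldsymbol\beta\|_1$. Since $\|\boldsymbol\beta\|_1\ge1/2$ and $A\boldsymbol z=M\boldsymbol z+\mathbf 1$, we obtain
$$\sum_iz_i\Big(\max_l(M\boldsymbol z)_l-(M\boldsymbol z)_i\Big)\le4\rho\le\frac1{20}.\tag{16}$$
Write $\boldsymbol z=(s\boldsymbol\xi,(1-s)\boldsymbol\upsilon)$, where $0<s<1$ and $\boldsymbol\xi,\boldsymbol\upsilon$ are mixed strategies. Then $M\boldsymbol z=((1-s)P\boldsymbol\upsilon,\ sQ^\top\boldsymbol\xi)$. Its largest entry is at least $1/4$, while $\boldsymbol z\cdot M\boldsymbol z\le2s(1-s)$. So (16) implies $s(1-s)\ge1/10$.

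The left-hand side of (16) is also at least $s(1-s)$ times the sum of the two players' regrets at $(\boldsymbol\xi,\boldsymbol\upsilon)$. Each regret is therefore at most $40\rho=1/n$. The strategies are computed from $\boldsymbol\theta$ in polynomial time, which completes the reduction. $\square$

The hardness is due to the single linear separator. Without that constraint, the two conditions in (10) can be met in polynomial time [6]. The theorem also covers schemes that revise the surrogate between updates of the separator, as in [12] and in the inner-loop strategies of [13]. Unless PPAD can be solved in polynomial time, no such scheme reaches $\varepsilon$-domination on all samples in time polynomial in the input size and $1/\varepsilon$.

## Conclusion

For balanced losses, the surrogate tuning problem has a solution on which all the losses agree: one surrogate whose minimizer does as well as each of the others under that other's own loss. The property does not extend beyond balanced losses. The solution is a market equilibrium. It can be approximated to any fixed accuracy in polynomial time, and it is PPAD-complete to find at inverse polynomial accuracy.

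Our guarantees concern surrogate risks and the error bounds that they imply. We do not claim that the tuned separator has the smallest 0/1 risk among all surrogate minimizers. We have not optimized the exponents in Theorem 3, and the size of the gains in (8) on real data remains to be measured.

## References

[1] P. Bartlett, M. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the Am. Stat. Assoc.*, 101:138–156, 2006.

[2] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

[3] B. Codenotti, A. Saberi, K. Varadarajan, and Y. Ye. Leontief economies encode nonzero sum two-player games. In *SODA'06*, 2006.

[4] G. Debreu. *Theory of Value*. Wiley, 1959.

[5] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39:2531–2597, 2010.

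[6] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *ITCS'23*, 2023.

[7] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS'22*, 2022.

[8] E. Hazan and S. Kakade. (Weak) calibration is computationally hard. In *COLT'12*, 2012.

[9] L. Hu, K. Tian, and C. Yang. Omnipredicting single-index models with multi-index models. In *STOC'25*, 2025.

[10] S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. In *COLT'04*, 2004.

[11] A. T. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. In *COLT'09*, 2009.

[12] R. Nock and A. K. Menon. Supervised learning: no loss no cry. In *ICML'20*, 2020.

[13] R. Nock and F. Nielsen. On the efficient minimization of classification calibrated surrogates. In *NIPS 21*, 2008.

[14] M. D. Reid and R. C. Williamson. Composite binary losses. *Journal of Machine Learning Research*, 11:2387–2422, 2010.
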